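\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{exa}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\Om}{\mathbf{\Omega}}
\newcommand{\De}{\mathbf{\Delta}}
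\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\qi}{\mathbf{i}}
\newcommand{\qj}{\mathbf{j}}
\newcommand{\qk}{\mathbf{k}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\begin{document}

\begin{frontmatter}

\title{Six Extra Columns Suffice: Real versus Quaternion Test Matrices for
Randomized Low-rank Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pass-efficient randomized algorithms for quaternion matrices are analyzed with
quaternion Gaussian test matrices, but they are run with real ones. A real test
matrix is not invariant under quaternion unitary transformations, so its error
depends on the singular vectors of the data. We ask how many columns this
substitution can cost on a given matrix. The answer is at most six: for every
quaternion matrix and every $\ell$, the two-pass algorithm with $\ell+6$ real
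Gaussian columns has a mean squared Frobenius error no larger than with $\ell$
quaternion Gaussian columns. One extra column is not enough. We also determine
the worst case exactly. With $k+p$ real columns, the largest ratio of the mean
squared error to the optimal squared rank-$k$ error is $1+k/(p-1)$, the same as
for real data, although the estimate behind the classical proof becomes false.
This gives explicit bounds for subspace iteration and block Krylov methods with
any number of passes, and it applies to the randomized t-SVD and to
split-quaternion matrices. The proofs combine Gaussian integration by parts with
the optimality conditions of a nearly worst input.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Quaternions form a noncommutative division algebra with one real and three
imaginary components. They allow the three channels of a color image, or the
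three coordinates of a spatial signal, to be stored in one matrix. Such a matrix
has a singular value decomposition \cite{zhang97}, and it can be compressed by
low-rank approximation.

For large matrices, this is usually done by randomization. The data matrix $\X$
is multiplied by a random test matrix $\Om$ and is then projected onto the range
of $\X\Om$ \cite{hmt}. Liu, Ling and Jia \cite{liu} analyzed this method over
the quaternions. Ahmadi-Asl, Nobakht Kooshkghazi and Leplat \cite{source},
building on \cite{bjarkason}, developed versions for any prescribed number of
passes over $\X$. Their theorems assume that $\Om$ is a \emph{quaternion}
Gaussian matrix. Their experiments use a \emph{real} Gaussian matrix
\cite[Section 8]{source}, and so does the QuatIca library \cite{quatica}. A real
test matrix has a quarter of the random entries and makes the first pass four
times cheaper. This suggests the following question.

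\begin{quote}
On a given quaternion matrix, how many real test vectors are needed to match the
accuracy of $\ell$ quaternion test vectors?
\end{quote}

Splitting each quaternion vector into its components shows that $4\ell$ are
enough, but then nothing is saved. We prove that $\ell+6$ are enough, whatever
the size, the singular values and the singular vectors of the matrix.

The sharp results in the literature assume that the data and the test matrix lie
over the same field. This includes the bound of Halko, Martinsson and Tropp
\cite[Theorem 10.5]{hmt} and its refinement by Epperly and Webber \cite{ew}. The
latter authors observe that their real and complex formulas differ by about one
column, each formula being for data over its own field. Bounds for sub-Gaussian
test matrices \cite{sm,cy} do not need unitary invariance, but they contain
unspecified constants. Yang \cite{yang} studies when other sketches attain
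Gaussian accuracy, starting from a model with random singular vectors.
Derezi\'nski, Liang, Liao and Mahoney \cite{dllm} give a formula for the error on
an individual real matrix. It is accurate to a factor $1+O(\varrho^{-1/2})$ when
the number of columns is a fixed fraction of the stable rank $\varrho$. We use
their formula as an intermediate quantity, with no assumption on the stable rank.

The closest statement with different fields is due to Zhang, Saibaba, Kilmer and
Aeron \cite[Theorem 1]{tsvd}. They state the bound $1+k/(p-1)$ for complex data
and a real test matrix, and refer for its proof to \cite[Theorem 10.5]{hmt},
which concerns real data. That proof does not carry over, because the quantity
it estimates can exceed the required value (Example~\ref{exa:fail}). We show
that the statement is nevertheless true, even over the quaternions.

The contributions of this paper are the following:
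\begin{itemize}
\item We prove that, with two passes, $\ell+6$ real Gaussian columns are at least
as accurate in mean square as $\ell$ quaternion Gaussian columns on every matrix
(Theorem~\ref{thm:main}). The number six cannot be replaced by one.
\item We prove that the worst-case factor for $k+p$ real columns on quaternion
data is exactly $1+k/(p-1)$, for all $k\ge1$ and $p\ge2$
(Theorem~\ref{thm:worst}).
\item We deduce Frobenius and spectral norm bounds for the subspace and block
Krylov algorithms of \cite{source} with real test matrices and any number of
passes (Corollaries~\ref{cor:passes} and~\ref{cor:krylov}).
\end{itemize}

Section~\ref{sec:prelim} fixes the notation and Section~\ref{sec:alg} describes
the algorithms. The main theorems are proved in Section~\ref{sec:theory}, and
block Krylov methods are treated in Section~\ref{sec:krylov}.
Section~\ref{sec:cost} counts operations, Section~\ref{sec:appl} gives two
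applications, and Section~\ref{sec:exa} contains examples.
Section~\ref{sec:concl} lists the questions that remain.

\section{Preliminaries}\label{sec:prelim}

We write $\QQ$ for the quaternions and $\qi,\qj,\qk$ for the imaginary units. For
a quaternion matrix $\M$, the conjugate transpose is $\M^H$, the entrywise
conjugate is $\overline{\M}$, and the entrywise real part is $\re\M$. Ranges are
taken with scalars on the right, and $\bP_{\M}$ is the orthogonal projector onto
the range of $\M$. The symbol $\tr\M$ denotes the \emph{real part} of the sum of
the diagonal entries. It is invariant under cyclic permutations, and
$\ip{\M}{\M'}=\tr(\M^H\M')$ is the real inner product that induces the Frobenius
norm. Gradients refer to this inner product. The standard facts on Hermitian
matrices used below hold over $\QQ$, as one sees from the real representation.

Let $\Gamma=\{1,\qi,\qj,\qk\}$. For $\eta\in\Gamma$, the involution
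$\M^\eta=\eta\M\bar\eta$ \cite{ell} fixes real matrices and preserves products,
conjugate transposes and singular values. A check on each component gives
\begin{equation}\label{eq:inv}
\re\M=\frac14\sum_{\eta\in\Gamma}\M^\eta,\qquad
\overline{\M}=\frac12\sum_{\eta\ne1}\M^\eta-\frac12\M .
\end{equation}

Throughout, $\X\in\QQ^{m\times n}$ and $\A=\X^H\X$. The eigenvalues of $\A$ are
$\lambda_j=\sigma_j^2$, in nonincreasing order, with orthonormal eigenvectors
$\w_1,\dots,\w_n$. The optimal squared error at rank $k$ is
$\tau_k=\sum_{j>k}\lambda_j$.

\begin{defn}[Test matrices and mean squared errors]
A real Gaussian matrix has independent $\mathcal N(0,1)$ entries. A quaternion
Gaussian matrix is $(\Om_1+\Om_2\qi+\Om_3\qj+\Om_4\qk)/2$, where the $\Om_i$ are
independent real Gaussian matrices. For $\FF\in\{\RR,\QQ\}$ and a Gaussian
$\Om\in\FF^{n\times\ell}$, put
\[
\varphi^{\FF}_\ell(\A)=\E\|\X-\bP_{\X\Om}\X\|_F^2
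=\E\min_{\mathbf{C}\in\QQ^{\ell\times n}}
\tr\big((\I-\Om\mathbf{C})^H\A(\I-\Om\mathbf{C})\big).
\]
\end{defn}

The function $\varphi^\FF_\ell$ is nondecreasing in the Loewner order and
homogeneous of degree one. It does not change when zero columns are appended
to $\X$. If $\A\succ0$, $n>\ell$, and $\Om_+\in\FF^{n\times(\ell+1)}$ is Gaussian,
then
\begin{equation}\label{eq:loo}
\varphi^\FF_\ell(\A)=\E\,\frac1{(\M^{-1})_{11}},\qquad \M=\Om_+^H\A\Om_+ .
\end{equation}
Indeed, $1/(\M^{-1})_{11}$ is the squared distance from the first column of
$\X\Om_+$ to the span of the others, and the first column $\boldsymbol\omega$ of
$\Om_+$ satisfies $\E\,\boldsymbol\omega\boldsymbol\omega^H=\I$.

\begin{defn}[Surrogate error \cite{dllm}]
Let $s>0$. If $\operatorname{rank}\A>s$, then $N_s(\A)$ is the unique positive
solution $N$ of
\begin{equation}\label{eq:N}
\sum_{j}\frac{\lambda_j}{s\lambda_j+N}=1 .
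\end{equation}
Otherwise $N_s(\A)=0$.
\end{defn}

In both cases, $N_s(\A)$ is the infimum of all $N>0$ for which the sum in
\eqref{eq:N} is less than one. Hence
$\limsup_{\varepsilon\downarrow0}N_s(\A+\varepsilon\I)\le N_s(\A)$. Also, $\tau_k$
is continuous in $\A$. To bound $\varphi_\ell^\RR$ from above by $N_s$ or by a
multiple of $\tau_k$, we may therefore append zero columns to $\X$, add
$\varepsilon\I$ to $\A$, and assume that
\begin{equation}\label{eq:assume}
n\ge\ell+2\qquad\text{and}\qquad\A\succ0 .
\end{equation}

\section{Pass-efficient algorithms with real test matrices}\label{sec:alg}

Given a budget of $v\ge2$ passes, Algorithms 2 and 4 of \cite{source}, started
from a real test matrix, perform the following steps.
\begin{enumerate}
\item \textbf{Sampling}: Draw a real Gaussian matrix
$\Z_0=\Om\in\RR^{n\times\ell}$.
\item \textbf{Iteration}: For $i=1,\dots,v-1$, let $\Z_i$ be an orthonormal basis
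for the range of $\X\Z_{i-1}$ if $i$ is odd, and of $\X^H\Z_{i-1}$ if $i$ is even.
\item \textbf{Basis}: For subspace iteration, put $\Q=\Z_{v-1}$. For the block
Krylov method, let $\Q$ be an orthonormal basis for the joint range of the $\Z_i$
with $1\le i\le v-1$ and $i\equiv v-1\pmod 2$.
\item \textbf{Last pass}: Form $\widehat\X=\Q\Q^H\X$ if $v$ is even, and
$\widehat\X=\X\Q\Q^H$ if $v$ is odd.
\end{enumerate}
As in the analysis of \cite{source}, we study $\widehat\X$ before it is truncated
to rank $k$. For $v=2$, both methods return $\bP_{\X\Om}\X$.

The two parities can be handled together. Let $\bS=\A^{1/2}$. The polar
decomposition of $\X$ gives, in the spectral and Frobenius norms,
\begin{equation}\label{eq:parity}
\|\X-\widehat\X\|=\|(\I-\bP)\bS\| .
\end{equation}
For subspace iteration, $\bP$ projects onto the range of $\bS^{v-1}\Om$. For the
block Krylov method, it projects onto the joint range of the $\bS^i\Om$, with $i$
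as in Step 3.

The classical analysis uses the independence of the rows $\w_j^H\Om$. For a real
$\Om$, this can fail completely. If $\w_1=(1,\qi)^T/\sqrt2$ and
$\w_2=\overline{\w}_1$, then the second row is the conjugate of the first. The
next section develops an argument that does not use independence of these rows.

\section{Theoretical results}\label{sec:theory}

Our approach has two steps. Integration by parts gives an exact identity for the
error, in which the lack of invariance appears through the involutions of one
oblique projector. The second moment of this projector is the gradient of the
mean squared error with respect to $\A$. We do not estimate this gradient for
every $\A$. It is enough to do so at a nearly worst input, where it is given by
the optimality conditions.

Assume \eqref{eq:assume}, let $\Om\in\RR^{n\times\ell}$ be Gaussian, and write
$\varphi=\varphi^\RR_\ell$ and $L=\ell-1$. Define
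\[
\K=(\Om^T\A\Om)^{-1},\quad \Y=\A\Om\K,\quad \J=\I-\Om\Y^H,\quad
\R=\A\J,\quad r=\tr\R .
\]
Then $\J\Om=0$ and $\R=\J^H\A=\J^H\A\J=\bS(\I-\bP_{\bS\Om})\bS$. In particular,
$0\preceq\R\preceq r\I$ and $\E r=\varphi(\A)$. The numbers
\[
\pi_j=\w_j^H\bP_{\bS\Om}\w_j=\lambda_j\w_j^H\Om\K\Om^T\w_j
\]
lie in $[0,1]$ and sum to $\ell$. Finally, put
\[
\x_{j,\eta}=(\J^\eta)^H\w_j,\qquad \x_j=\x_{j,1},\qquad \bG=\E\,\J\J^H .
\]
Since $\E\,\J^\eta(\J^\eta)^H=\bG^\eta$ has the same norm as $\bG$, we have
\begin{equation}\label{eq:x}
\ip{\w_j}{\x_j}=1-\pi_j,\qquad \E\|\x_j\|^2=\w_j^H\bG\w_j,\qquad
\E\|\x_{j,\eta}\|^2\le\|\bG\|_2 .
\end{equation}

The first lemma is an identity of the kind introduced by Stein \cite{stein} and
Haff \cite{haff}.

\begin{lem}[Integration by parts]\label{lem:stein}
Let $\psi:(0,\infty)\to\RR$ be continuously differentiable. For every $j$, we have
$\E U_j=\E V_j$, where
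\begin{align*}
U_j&=\psi(r)\big[(r+L\lambda_j)\pi_j-L\lambda_j\big],\\
V_j&=\frac{\lambda_j\psi(r)}2\Big[\sum_{\eta\ne1}\ip{\x_{j,\eta}}{\x_j}-\|\x_j\|^2\Big]
+\frac{\lambda_j\psi'(r)}2\sum_{\eta\in\Gamma}\ip{\x_{j,\eta}-\w_j}{\R^\eta\x_j}.
\end{align*}
\end{lem}

\begin{proof}
Put $\B=\lambda_j\w_j\w_j^H$ and $\Z=\J^H\B\Om$. On the real $n\times\ell$ matrices
of full rank, consider the vector field $\Xi(\Om)=\psi(r)\re\Z$. Since $\J\Om=0$,
we have $\ip{\Om}{\Xi}=0$. Gaussian integration by parts, which we justify at the
end of the proof, gives $\E\operatorname{div}\Xi=0$.

Differentiation in a real direction $\De$ gives, in turn,
\begin{align*}
d\K&=-\K\De^T\Y-\Y^H\De\K, & d\Y&=\R\De\K-\Y\De^T\Y,\\
d\J^H&=-\R\De\K\Om^T-\Y\De^T\J^H, & dr&=-2\ip{\R\Y}{\De},
\end{align*}
and therefore
\[
d\Z=\J^H\B\De-\R\De(\K\Om^T\B\Om)-\Y\De^T\Z .
\]
We use two formulas, both obtained by taking for $\De$ the matrix units. The map
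$\De\mapsto\re(\M\De\M')$ on $\RR^{n\times\ell}$ has trace $\tr\M\,\tr\M'$ if one of
$\M,\M'$ is Hermitian. The map $\De\mapsto\re(\Y\De^T\Z)$ has trace
$\sum_{a,i}\re(Y_{ai}Z_{ai})=\ip{\overline\Y}{\Z}$. Thus
\[
\operatorname{div}\re\Z=\ell\lambda_j(1-\pi_j)-r\pi_j-\ip{\overline\Y}{\Z}.
\]
Because $\Om$ is real, $\Om(\Y^\eta)^H=\I-\J^\eta$. By cyclicity of the trace,
\[
\ip{\Y^\eta}{\Z}=\tr\big(\J^H\B(\I-\J^\eta)\big)
=\lambda_j\ip{\w_j-\x_{j,\eta}}{\x_j}.
\]
Together with \eqref{eq:inv} and \eqref{eq:x}, this yields
\[
\operatorname{div}\re\Z=L\lambda_j(1-\pi_j)-r\pi_j
+\frac{\lambda_j}2\Big[\sum_{\eta\ne1}\ip{\x_{j,\eta}}{\x_j}-\|\x_j\|^2\Big].
\]
In the same way, the derivative of $r$ in the direction $\re\Z$ is
\begin{align*}
-2\ip{\re(\R\Y)}{\Z}
&=-\frac12\sum_{\eta\in\Gamma}\tr\big(\J^H\B(\I-\J^\eta)\R^\eta\big)\\
&=\frac{\lambda_j}2\sum_{\eta\in\Gamma}\ip{\x_{j,\eta}-\w_j}{\R^\eta\x_j}.
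\end{align*}
The product rule now gives $\operatorname{div}\Xi=V_j-U_j$.

It remains to justify the integration by parts. For fixed $\A$, the matrices $\J$
and $\R$ are bounded, $r\in[\lambda_n,\tr\A]$, and
$\|\K\Om^T\|_2=O(\|\Om^\dagger\|_2)$. Hence $\Xi=O(\|\Om\|_2)$, and its partial
derivatives are $O(1+\|\Om\|_2\|\Om^\dagger\|_2)$. They are integrable because
$\E\|\Om^\dagger\|_F^2=\ell/(n-\ell-1)$. Almost surely, $\Om$ has full rank after
any one row is deleted. Thus $\Xi$ is continuously differentiable on almost every
line parallel to a coordinate axis, and the one-dimensional formula applies on
these lines.
\end{proof}

The second lemma controls $\bG$ at inputs that are nearly worst relative to a
benchmark $N$.

\begin{lem}[Nearly worst inputs]\label{lem:max}
Fix $n\ge\ell+2$. Let $N$ be a positive continuous function on the positive
definite $n\times n$ quaternion matrices that is homogeneous of degree one, and
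suppose that $\mu=\sup\varphi/N$ is finite. Then there are matrices
$\A_\delta\succ0$, $\delta>0$, with the following properties.

(a) $\varphi(\A_\delta)/N(\A_\delta)\to\mu$ as $\delta\to0$.

(b) Suppose that $\widetilde N\ge N$, with equality at $\A_\delta$, and that
$\widetilde N$ is differentiable at $\A_\delta$ with gradient $\T$. Then, at
$\A=\A_\delta$,
\begin{equation}\label{eq:G}
\bG\preceq\varphi\,\Big(\frac{\T}{N}+\frac{\delta}{\tr\A}\,\I\Big).
\end{equation}
\end{lem}

\begin{proof}
The function
\[
F_\delta(\A)=\log\frac{\varphi(\A)}{N(\A)}+\frac\delta n\sum_j\log\frac{\lambda_j}{\tr\A}
\]
is continuous and invariant under scaling. It tends to $-\infty$ as
$\lambda_n/\tr\A\to0$, so it has a maximizer $\A_\delta$. The second term is
nonpositive. Hence $\log(\varphi/N)(\A_\delta)\ge F_\delta(\A)$ for every fixed
$\A$, and letting $\delta\to0$ proves (a).

Now vary $\A$ with $\Om$ fixed. We have $d\J=-\Om\,d\Y^H$ and $\J^H\A\Om=0$, so
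$\R=\J^H\A\J$ gives $d\R=\J^H(d\A)\J$. The matrix $\J$ is bounded uniformly in
$\Om$ and locally uniformly in $\A$. We may therefore differentiate under the
expectation, and $\nabla\varphi=\bG$. The matrix $\A_\delta$ still maximizes
$F_\delta$ when $N$ is replaced by $\widetilde N$. The gradient vanishes there:
\[
\frac{\bG}{\varphi}-\frac{\T}{N}+\frac\delta n\A^{-1}-\frac{\delta}{\tr\A}\I=0 .
\]
Since $\A^{-1}\succ0$, this implies \eqref{eq:G}.
\end{proof}

These two lemmas determine the worst case.

\begin{thm}[Exact worst-case factor]\label{thm:worst}
Let $\X\in\QQ^{m\times n}$, $k\ge1$ and $p\ge2$. If $\Om\in\RR^{n\times(k+p)}$ is a
real Gaussian matrix, then
\[
\E\|\X-\bP_{\X\Om}\X\|_F^2\le\Big(1+\frac k{p-1}\Big)\sum_{j>k}\sigma_j^2 .
\]
No smaller factor is valid for matrices of all sizes.
\end{thm}

\begin{proof}
Let $\ell=k+p$ and assume \eqref{eq:assume}. Fix $\varepsilon>0$ and apply
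Lemma~\ref{lem:max} to $N=\tau_k+\varepsilon\tr\A$. Here $\mu\le1/\varepsilon$,
because $\varphi\le\tr\A$. We work at $\A=\A_\delta$. Put
$\T=\sum_{j>k}\w_j\w_j^H+\varepsilon\I$. By Ky Fan's principle, the linear
function $\widetilde N(\A')=\tr(\T\A')$ is admissible in part (b). Since
$N\ge(1+\varepsilon)\tau_k$, inequality \eqref{eq:G} gives
\[
\tau_k\|\bG\|_2\le(1+\delta)\varphi .
\]

Take $\psi=1$ in Lemma~\ref{lem:stein}. As $\sum_{j>k}\pi_j\ge\ell-k=p$, we have
$\sum_{j>k}U_j\ge pr-L\tau_k$. On the other hand,
$2\ip{\x_{j,\eta}}{\x_j}\le\|\x_{j,\eta}\|^2+\|\x_j\|^2$ gives
\[
V_j\le\frac{\lambda_j}4\sum_{\eta\in\Gamma}\|\x_{j,\eta}\|^2,
\]
so $\E V_j\le\lambda_j\|\bG\|_2$ by \eqref{eq:x}. Summing over $j>k$, we obtain
\[
p\varphi-L\tau_k\le(1+\delta)\varphi .
\]
Thus $(p-1-\delta)\varphi\le LN$ at $\A_\delta$. Letting $\delta\to0$ shows that
$\mu\le L/(p-1)=1+k/(p-1)$. This bounds $\varphi/N$ at every $\A\succ0$, and it
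remains to let $\varepsilon\to0$. Sharpness is already known for real matrices
\cite[Theorem 3.3]{ew}; see also Example~\ref{exa:spike}.
\end{proof}

To compare the two test matrices on an individual input, we need a lower bound
for the quaternion one. Here unitary invariance is available. We use a
leave-one-out argument of the type applied to real Gaussian sketches in \cite{dr}.

\begin{lem}[Quaternion test matrices]\label{lem:lower}
For all $\A\succeq0$ and $\ell\ge1$, we have
$\varphi^\QQ_\ell(\A)\ge N_{\ell+3/2}(\A)$.
\end{lem}

\begin{proof}
If $\operatorname{rank}\A\le\ell+1$, the right side is zero. Otherwise, by unitary
invariance, we may assume that $\A$ is diagonal and satisfies \eqref{eq:assume}.
The matrix in \eqref{eq:loo} is then $\M=\sum_j\lambda_j\g_j\g_j^H$, with
independent quaternion Gaussian vectors $\g_j\in\QQ^{\ell+1}$. The numbers
$\theta_j=\lambda_j\g_j^H\M^{-1}\g_j$ sum to $\ell+1$. With
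$\M_j=\M-\lambda_j\g_j\g_j^H$, the Sherman--Morrison formula gives
\[
\theta_j=\frac{\lambda_jz_j}{1+\lambda_jz_j},\qquad z_j=\g_j^H\M_j^{-1}\g_j .
\]
Let $\M'$ be obtained from $\M$ by replacing $\g_j$ with an independent copy. Then
$\M'\succeq\M_j$, so $z_j\ge\g_j^H(\M')^{-1}\g_j$. The law of $\M'$ is invariant
under unitary conjugation. Hence the last quantity is distributed as $\chi/\zeta$,
where $\chi$ and $\zeta$ are independent and distributed as $\|\g_j\|^2$ and
$1/(\M^{-1})_{11}$. We have $\E\zeta=\varphi^\QQ_\ell$ by \eqref{eq:loo}. Since
$4\chi$ is chi-squared with $4(\ell+1)$ degrees of freedom, $\E\chi=\ell+1$ and
$\E\chi^2=(\ell+1)(\ell+3/2)$. By the Cauchy--Schwarz inequality,
\[
\E\theta_j\ge\E\frac{\lambda_j\chi}{\lambda_j\chi+\zeta}
\ge\frac{\lambda_j(\E\chi)^2}{\E[\chi(\lambda_j\chi+\zeta)]}
=\frac{(\ell+1)\lambda_j}{(\ell+3/2)\lambda_j+\varphi^\QQ_\ell}.
\]
Summing over $j$ and comparing with \eqref{eq:N} proves the lemma.
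\end{proof}

We can now prove the main result.

\begin{thm}[Six extra columns suffice]\label{thm:main}
For every quaternion matrix $\A\succeq0$ and every $\ell\ge5$,
\begin{equation}\label{eq:upper}
\varphi^\RR_\ell(\A)\le N_{\ell-9/2}(\A).
\end{equation}
Consequently, for every $\X\in\QQ^{m\times n}$ and every $\ell\ge1$,
\begin{equation}\label{eq:six}
\E\|\X-\bP_{\X\Om_\RR}\X\|_F^2\ \le\ \E\|\X-\bP_{\X\Om_\QQ}\X\|_F^2 ,
\end{equation}
where $\Om_\RR\in\RR^{n\times(\ell+6)}$ and $\Om_\QQ\in\QQ^{n\times\ell}$ are
Gaussian.
\end{thm}

\begin{proof}
Inequality \eqref{eq:upper} and Lemma~\ref{lem:lower} give
$\varphi^\RR_{\ell+6}\le N_{\ell+3/2}\le\varphi^\QQ_\ell$, which is \eqref{eq:six}.
To prove \eqref{eq:upper}, assume \eqref{eq:assume} and put $s=\ell-9/2$ and
$N=N_s$. Note that $L-s=7/2$.

\medskip\noindent\textbf{Step 1: a nearly worst input.}
Keeping the first $L$ terms in \eqref{eq:N} gives $N\ge(L-s)\lambda_L$.
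Theorem~\ref{thm:worst} with $p=2$ gives $\varphi\le L\tau_{L-1}\le Ln\lambda_L$.
Thus $\mu=\sup\varphi/N$ is finite. Suppose that $\mu>1$. We work at the matrix
$\A=\A_\delta$ of Lemma~\ref{lem:max}, with $\delta$ so small that $\varphi>N$.
Define
\[
a_j=\frac{\lambda_j}{s\lambda_j+N},\qquad d_j=\frac{N}{s\lambda_j+N},\qquad
u_j=\frac{L\lambda_j}{L\lambda_j+N},\qquad q_j=1-u_j .
\]
Then $\sum_ja_j=1$ and $q_j\le d_j\le1$. Let $\D=N(s\A+N\I)^{-1}$, whose
eigenvalues are the $d_j$. By the implicit function theorem applied to
\eqref{eq:N}, the function $N$ is differentiable and
$\nabla N/N=\D^2/\tr(\A\D^2)$. Put
\[
b_j=\frac{\lambda_jd_j^2}{\tr(\A\D^2)}=\frac{a_jd_j}{\sum_ia_id_i},\qquad
\beta_j=b_j+\frac{\delta\lambda_j}{\tr\A}.
\]
We claim that
\begin{equation}\label{eq:three}
\lambda_j\E\|\x_j\|^2\le\varphi\beta_j,\qquad
\lambda_jq_j^2\,\E\|\x_{j,\eta}\|^2\le\varphi\beta_j,\qquad
\lambda_jq_j^2\le\varphi\beta_j .
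\end{equation}
The first two inequalities follow from \eqref{eq:x} and \eqref{eq:G} with
$\widetilde N=N$; for the second we also use $\|\D\|_2\le1$ and $q_j\le d_j$. The
third follows from $\tr(\A\D^2)=N\sum_ia_id_i\le N<\varphi$.

\medskip\noindent\textbf{Step 2: the choice of $\psi$.}
Put $t=r/N$ and
\[
g(t)=\begin{cases}t-1,&0<t\le1,\\ 1-1/t,&t\ge1,\end{cases}
\qquad h(t)=tg'(t)=1-|g(t)| .
\]
For each $j$, we apply Lemma~\ref{lem:stein} with
$\psi(r)=q_j(1+u_jg(t))$. This function is nonnegative and continuously
differentiable, and $\psi'(r)=q_ju_jh(t)/r$. In pointwise computations we omit the
index $j$ and the argument $t$.

\medskip\noindent\textbf{Step 3: a lower bound for $\sum_j\E U_j$.}
Since $L\lambda q=Nu$, we have $U/N=(1+ug)[(qt+u)\pi-u]$. Expanding the product
gives
\[
\frac UN=t\pi-uq-u^2t+
\begin{cases}
uq(1-t)^2\pi,&t\le1,\\
u^2(t-1)^2(1-\pi)/t,&t\ge1 .
\end{cases}
\]
The last term is nonnegative in both cases. We drop it, sum over $j$, and take
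expectations. Using $\sum_j\pi_j=\ell$ and $u^2=u-uq$, we obtain
\[
\sum_j\E U_j\ge\varphi\Big(\ell-\sum_ju_j\Big)+(\varphi-N)\sum_ju_jq_j .
\]
The definitions give $La_j-u_j=(L-s)a_ju_j$. As $\ell=1+L\sum_ja_j$, it follows
that
\begin{equation}\label{eq:U}
\sum_j\E U_j\ge\varphi\Big(1+\frac72\sum_ja_ju_j\Big)+(\varphi-N)\sum_ju_jq_j .
\end{equation}

\medskip\noindent\textbf{Step 4: an upper bound for $\sum_j\E V_j$.}
Each $\R^\eta$ lies between $0$ and $r\I$. Hence
$\ip{\x_\eta}{\R^\eta\x}\le r\|\x_\eta\|\|\x\|$ and
$\|\sum_{\eta\in\Gamma}\R^\eta-2r\I\|_2\le2r$. Since $\ip{\w}{\x}\ge0$ by
\eqref{eq:x}, the second bound gives
$-\sum_{\eta\in\Gamma}\ip{\w}{\R^\eta\x}\le2r\|\x\|$. Therefore
\[
V\le\frac{\lambda q}2\big(1+u(g+h)\big)\sum_{\eta\ne1}\|\x_\eta\|\|\x\|
-\frac{\lambda q}2\big(1+u(g-h)\big)\|\x\|^2+\lambda quh\|\x\| .
\]
We have $g+h\le1$, $g-h\ge-1$, $h\le1$ and $q(1-u)\ge1-2u$. Moreover,
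$2q\|\x_\eta\|\|\x\|\le q^2\|\x_\eta\|^2+\|\x\|^2$ and $2q\|\x\|\le q^2+\|\x\|^2$.
Collecting terms gives
\[
V\le\frac{1+9u}4\,\lambda\|\x\|^2
+\frac{1+u}4\sum_{\eta\ne1}\lambda q^2\|\x_\eta\|^2+\frac u2\,\lambda q^2 .
\]
By \eqref{eq:three}, $\E V_j\le\varphi\beta_j(1+\tfrac72u_j)$. Now $d_j$ decreases
and $u_j$ increases as a function of $\lambda_j$. Chebyshev's sum inequality with
the weights $a_j$ thus gives $\sum_jb_ju_j\le\sum_ja_ju_j$. Since $\sum_jb_j=1$,
we conclude that
\begin{equation}\label{eq:V}
\sum_j\E V_j\le\varphi\Big(1+\frac72\sum_ja_ju_j+\frac92\delta\Big).
\end{equation}

\medskip\noindent\textbf{Step 5: conclusion.}
The left sides of \eqref{eq:U} and \eqref{eq:V} are equal by
Lemma~\ref{lem:stein}. Hence
\[
\Big(1-\frac N\varphi\Big)\sum_ju_jq_j\le\frac92\delta .
\]
It remains to bound the sum from below, independently of $\delta$. The numbers
$y_j=sa_j$ lie in $[0,1]$, and their sum $s$ is at distance $1/2$ from the
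integers. Thus
$\sum_jy_j(1-y_j)\ge\frac12\sum_j\min(y_j,1-y_j)\ge\frac14$. From
$L\lambda_j+N\le(L/s)(s\lambda_j+N)$ we get $u_jq_j\ge(s/L)y_j(1-y_j)$.
Consequently, $1-N/\varphi\le18L\delta/s$ at $\A_\delta$. Letting $\delta\to0$
gives $\mu\le1$, a contradiction.
\end{proof}

Inequality \eqref{eq:six} compares the actual mean squared errors of the two
methods on the same matrix. In particular, every upper bound for the quaternion
error, for any class of matrices, transfers to real test matrices with six more
columns.

We turn to an arbitrary number of passes. In the rest of this section and in
Section~\ref{sec:krylov}, $\ell=k+p$ with $1\le k<n$ and $p\ge2$, and
$C=1+k/(p-1)$. The following lemma derives the required estimates from
Theorem~\ref{thm:worst} alone.

\begin{lem}[Filtered samples]\label{lem:filter}
Let $f$ be a real polynomial, $f_j=f(\sigma_j)$, and $\bP=\bP_{f(\bS)\Om}$, where
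$\Om$ is real Gaussian.

(a) If $|f_j|\ge\sigma_j$ for $j\le k$ and $|f_j|\le\sigma_j$ for $j>k$, then
\[
\E\|(\I-\bP)\bS\|_F^2\le\tau_k+\frac k{p-1}\sum_{j>k}f_j^2 .
\]

(b) If $F$ is convex on $[0,\infty)$, $F(0)\le0$, and $F(\sigma_j^2)\le f_j^2$ for
all $j$, then
\[
F\big(\E\|(\I-\bP)\bS\|_2^2\big)\le C\sum_{j>k}f_j^2 .
\]
\end{lem}

\begin{proof}
Put $\rho=\|(\I-\bP)f(\bS)\|_F^2$. The optimal squared rank-$k$ error of $f(\bS)$
is at most $\sum_{j>k}f_j^2$, so Theorem~\ref{thm:worst} gives
$\E\rho\le C\sum_{j>k}f_j^2$. With $c_j=\w_j^H\bP\w_j\in[0,1]$, the assumptions of
(a) give
\[
\|(\I-\bP)\bS\|_F^2-\tau_k=\sum_{j\le k}\sigma_j^2(1-c_j)-\sum_{j>k}\sigma_j^2c_j
\le\rho-\sum_{j>k}f_j^2 ,
\]
and (a) follows. For (b), we claim that $F(\|(\I-\bP)\bS\|_2^2)\le\rho$. This is
clear if $\bP=\I$. Otherwise, take a unit vector $\x$ with $\bP\x=0$ and
$\|\bS\x\|=\|(\I-\bP)\bS\|_2$. Jensen's inequality with the weights
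$|\w_j^H\x|^2$ gives $F(\|\bS\x\|^2)\le\|f(\bS)\x\|^2\le\rho$. Taking expectations
and using Jensen's inequality again proves (b).
\end{proof}

\begin{cor}[Subspace iteration]\label{cor:passes}
Let $\sigma_k>0$. Subspace iteration with a real Gaussian test matrix and $v\ge2$
passes satisfies
\begin{align*}
\E\|\X-\widehat\X\|_F^2&\le\tau_k+\frac k{p-1}\sum_{j>k}\sigma_j^2
\Big(\frac{\sigma_j}{\sigma_k}\Big)^{2(v-2)},\\
\E\|\X-\widehat\X\|_2^2&\le\Big(C\sum_{j>k}\sigma_j^{2(v-1)}\Big)^{1/(v-1)} .
\end{align*}
\end{cor}

\begin{proof}
Use \eqref{eq:parity}. Apply Lemma~\ref{lem:filter}(a) with
$f(\sigma)=\sigma^{v-1}/\sigma_k^{v-2}$, and Lemma~\ref{lem:filter}(b) with
$f(\sigma)=\sigma^{v-1}$ and $F(y)=y^{v-1}$.
\end{proof}

For quaternion test matrices, \cite{source} bounds
$(\E\|\X-\widehat\X\|_2)^{v-1}$ by a positive multiple of $\sigma_{k+1}^{v-1}$ plus
\[
\frac{3e\sqrt{4k+4p+2}}{2p+2}\Big(\sum_{j>k}\sigma_j^{2(v-1)}\Big)^{1/2}.
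\]
Corollary~\ref{cor:passes} has the coefficient $\sqrt C$ here and no other term.
This coefficient is smaller whenever $(p+1)^2\le9e^2(p-1)$, that is, for
$2\le p\le63$. In this range, the bound of \cite{source} therefore also holds for
real test matrices. For the parameters $k=30$ and $p=5$ used there, the two
coefficients are about $8.1$ and $2.9$.

\section{Block Krylov algorithms with real test matrices}\label{sec:krylov}

The block Krylov bounds in \cite{source} coincide with those for subspace
iteration. For real data, Chebyshev polynomials give faster rates \cite{mm,tw}.
Lemma~\ref{lem:filter} makes the same polynomials available here. The convexity
argument for the spectral norm follows Tropp and Webber \cite{tw}. We write $T_d$
for the Chebyshev polynomial of degree $d$.

\begin{cor}[Block Krylov method]\label{cor:krylov}
Let $\sigma_{k+1}>0$. The block Krylov method with a real Gaussian test matrix and
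$v\ge3$ passes satisfies
\begin{align*}
\E\|\X-\widehat\X\|_F^2&\le
\Big(1+\frac{k}{(p-1)\,T_{v-2}(\sigma_k/\sigma_{k+1})^2}\Big)\tau_k,\\
\big(\E\|\X-\widehat\X\|_2^2\big)^{1/2}&\le
\sigma_{k+1}\cosh\Big(\frac{\log(4C\tau_k/\sigma_{k+1}^2)}{2(v-2)}\Big).
\end{align*}
\end{cor}

\begin{proof}
Scale $\X$ so that $\sigma_{k+1}=1$, and put $d=v-2$ and
$f(\sigma)=\sigma T_d(\sigma)$. This polynomial has degree $v-1$, the parity of
$v-1$, and no constant term. The Krylov space in \eqref{eq:parity} therefore
contains the range of $f(\bS)\Om$, and enlarging the space cannot increase the
error. Lemma~\ref{lem:filter}(a), applied to $f/T_d(\sigma_k)$, gives the first
bound.

The function $\Phi(y)=yT_d(\sqrt y)^2$ is a polynomial with positive leading
coefficient and all zeros in $[0,1)$. It is thus convex on $[1,\infty)$. Its
tangent at $y=1$ is $y-d^2(1-y)$. For $y=\cos^2\theta\in[0,1]$, we have
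$T_d(\sqrt y)^2=1-\sin^2(d\theta)\ge1-d^2(1-y)$, so the tangent lies below $\Phi$
on $[0,1]$. Let $F$ equal the tangent on $[0,1]$ and $\Phi$ on $[1,\infty)$. Put
$y_*=\E\|(\I-\bP_{f(\bS)\Om})\bS\|_2^2$. If $y_*\le1$, the second bound is clear.
Otherwise, Lemma~\ref{lem:filter}(b) gives
$T_d(\sqrt{y_*})^2\le F(y_*)\le C\tau_k$, and the bound follows from
$T_d(\cosh z)\ge e^{dz}/2$.
\end{proof}

For a fixed matrix, the relative excess over $\sigma_{k+1}$ in this spectral bound
is $O(v^{-2})$, compared with $O(v^{-1})$ in Corollary~\ref{cor:passes}. Neither
bound requires a spectral gap.

\section{Execution cost}\label{sec:cost}

We count real multiplications in the products with $\X$, using the standard
formula for quaternion multiplication. A block of $\ell$ quaternion columns costs
$16mn\ell$, and a block of $\ell+6$ real columns costs $4mn(\ell+6)$. For the first
pass, the ratio is $(\ell+6)/(4\ell)$. The same ratio applies to the number of
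Gaussian variables drawn.

The second pass uses a quaternion basis in both cases, so the extra columns are
paid for in full there. The totals for two passes are $20mn(\ell+6)$ and
$32mn\ell$. By Theorem~\ref{thm:main}, for $\ell>10$ the real test matrix needs
fewer of these multiplications and has no larger mean squared error on any input.

\section{Applications to tensors and other algebras}\label{sec:appl}

\paragraph{The randomized t-SVD}
The random tensor in \cite{tsvd} has one real Gaussian frontal slice, and its
other slices are zero. After a Fourier transform, every complex slice of the data
is multiplied by the same real Gaussian matrix. A complex matrix is a quaternion
matrix with the same singular values and the same range projector. Hence
Theorem~\ref{thm:worst} and Corollary~\ref{cor:passes}, with $v=2q+2$ for $q$ power
iterations, prove the matrix bounds stated in \cite[Theorems 1 and 2]{tsvd}, with
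the constants given there. Summing over the Fourier slices and applying Jensen's
inequality gives the tensor bounds \cite[Theorems 4 and 5]{tsvd}.

\paragraph{Split-quaternions and Clifford algebras}
These extensions are proposed in \cite{source}. A nondegenerate real Clifford
algebra is a sum of one or two matrix algebras $\FF^{d\times d}$, where $\FF$ is
$\RR$, $\mathbb C$ or $\QQ$. The split-quaternions are $\RR^{2\times2}$. Identify an
$m\times n$ matrix over $\FF^{d\times d}$ with $\X\in\FF^{dm\times dn}$, and use the
Frobenius norm and the orthogonal projectors of this representation. Target rank
$k$ over the algebra becomes rank $dk$ over $\FF$, and a real test matrix acts as
$\Om\otimes\I_d$. For $\ell\ge dk+2$, we have
\begin{equation}\label{eq:cliff}
\E\|\X-\bP_{\X(\Om\otimes\I_d)}\X\|_F^2\le
\Big(1+\frac{dk}{\ell-dk-1}\Big)\tau_{dk}(\X).
\end{equation}
To see this, divide the columns of $\X$ into $\X_1,\dots,\X_d$ according to their
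index modulo $d$. The sampled range is the sum of the ranges of the $\X_a\Om$.
Apply Theorem~\ref{thm:worst} to each $\X_a$ and use
$\sum_a\tau_{dk}(\X_a)\le\tau_{dk}(\X)$.

Now take $\X_2=\dots=\X_d=0$, and take $\X_1$ from Example~\ref{exa:spike} with $dk$
in place of $k$. This shows that \eqref{eq:cliff} is sharp, and that no factor
independent of the matrix size exists for $\ell\le dk+1$. Thus split-quaternion
data can require $2k+2$ real columns, where quaternion data require $k+2$.

\section{Examples}\label{sec:exa}

\begin{exa}[Failure of the classical estimate]\label{exa:fail}
The proof of \cite[Theorem 10.5]{hmt} bounds the squared error by
$\tau_k+\|\mathbf\Sigma_2\Om_2\Om_1^\dagger\|_F^2$. Here $\Om_1$ and $\Om_2$ consist
of the rows $\w_j^H\Om$ with $j\le k$ and $j>k$, and
$\mathbf\Sigma_2=\operatorname{diag}(\sigma_j)_{j>k}$. For real data, the last term
has mean $k\tau_k/(p-1)$.

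Take $k=1$, $\w_1=(1,\qi,0,\dots,0)^T/\sqrt2$, $\w_2=\overline\w_1$, and
$\X=2\w_1\w_1^H+\w_2\w_2^H$, so that $\tau_1=1$. The row $\g=\w_1^H\Om$ is a
standard complex Gaussian vector, and $\w_2^H\Om=\overline\g$. The norm and the
direction of $\g$ are independent. Hence
\[
\E\|\mathbf\Sigma_2\Om_2\Om_1^\dagger\|_F^2
=\E\frac{|\sum_ig_i^2|^2}{\|\g\|^4}
=\frac{\E|\sum_ig_i^2|^2}{\E\|\g\|^4}=\frac{2\ell}{\ell(\ell+1)}=\frac2{p+2}.
\]
This exceeds $1/(p-1)$ for every $p\ge5$. Thus Theorem~\ref{thm:worst} cannot be
obtained by averaging the classical bound, even for complex data.
\end{exa}

\begin{exa}[One extra column is not enough]\label{exa:spike}
We use the matrices with two singular values from \cite{wc,ew}. Let
$\A=\operatorname{diag}(\nu\I_k,\nu^{-1}\I_\nu)$ and $\X=\A^{1/2}$, so that
$\tau_k=1$. Let $\ell=k+p$ with $p\ge0$. The matrix in \eqref{eq:loo} is
$\M=\nu\Z_1^H\Z_1+\nu^{-1}\Z_2^H\Z_2$, where $\Z_1$ and $\Z_2$ are independent
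Gaussian matrices with $k$ and $\nu$ rows. Let $\mathbf\Pi$ be the orthogonal
projector onto the kernel of $\Z_1$.

In the real case, $\M^{-1}\to\mathbf\Pi$ almost surely as $\nu\to\infty$, and
$\Pi_{11}$ has the beta distribution with parameters $(p+1)/2$ and $k/2$. By
Fatou's lemma,
\[
\liminf_{\nu\to\infty}\varphi^\RR_{k+p}\ge\E\frac1{\Pi_{11}}=
\begin{cases}1+k/(p-1),&p\ge2,\\ \infty,&p\le1 .\end{cases}
\]
In the quaternion case, the parameters are $2p+2$ and $2k$. The number
$1/(\M^{-1})_{11}$ is the minimum of $\mathbf c^H\M\mathbf c$ over all $\mathbf c$
with $c_1=1$. Choosing $\mathbf c=\mathbf\Pi\mathbf e_1/\Pi_{11}$ and averaging over
$\Z_2$ gives
\[
\varphi^\QQ_{k+p}\le\E\frac1{\Pi_{11}}=1+\frac{2k}{2p+1}.
\]
Thus $\varphi^\QQ_k\le2k+1$, while $\varphi^\RR_{k+1}\to\infty$. For every
$\ell\ge1$, inequality \eqref{eq:six} therefore fails with $\ell+1$ in place of
$\ell+6$, and it fails by an unbounded factor.
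\end{exa}

\section{Conclusion and future work}\label{sec:concl}

We compared real and quaternion Gaussian test matrices for the low-rank
approximation of quaternion data. With two passes, the real choice loses at most
six columns on any matrix, and its worst-case factor is exactly the one known for
real data. The latter fact gives explicit bounds for every pass budget. The
following questions are not settled here.

\begin{itemize}
\item \textbf{The optimal number of columns:} The smallest integer that can replace
six in \eqref{eq:six} lies between two and six.
\item \textbf{More passes:} For $v\ge3$, we proved upper bounds but no comparison of
the two actual errors on each matrix. We do not know whether a constant number of
extra columns suffices for such a comparison.
\item \textbf{Truncated output:} Our results concern the projection $\widehat\X$. We
do not know whether the factor $1+k/(p-1)$ remains valid for quaternion data after
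truncation to rank $k$.
\end{itemize}

\end{document}
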